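\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Lw}{L^{\omega}_{\infty\omega}}
\newcommand{\Dr}{\mathrm{Datalog}^r}
\newcommand{\A}{\mathbf{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\spn}{\operatorname{span}}
\begin{document}
\title{Revised Datalog, transitive closure and pathwidth: a dichotomy for minor-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revised Datalog, transitive closure and pathwidth}
\institute{}
\maketitle

\begin{abstract}
Revised Datalog misses some PTIME problems even among those definable with finitely many variables. The classical examples are built on large binary trees. We prove that, on minor-closed classes, such trees are the only cause. On structures of bounded pathwidth, symmetric transitive closure logic defines, for every $k$, an ordered copy of a substructure that is equivalent to the input in $k$-variable logic. With counting it defines an ordered copy of the input itself. Together with known lower bounds, this shows that each of the following holds on a minor-closed class of Gaifman graphs iff the class has bounded pathwidth: revised Datalog defines all PTIME problems of finite-variable infinitary logic; stratified Datalog is as expressive as revised Datalog; transitive closure logic with counting captures NL; its symmetric version captures LOGSPACE.
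\end{abstract}

\section{Introduction}
Datalog is the basic recursive query language, and much of its theory measures what is gained by adding negation or universal quantification. On ordered finite structures the answers are given by complexity classes. Stratified Datalog and least fixpoint logic (LFP) capture PTIME, transitive closure logic FO(TC) captures NL, and its symmetric version FO(STC) captures LOGSPACE~\cite{ef,imm87,reingold}. Revised Datalog ($\Dr$), in which a rule body may quantify universally over an intensional relation, has the power of LFP on all finite structures (see~\cite{feng}).

Without an order these capturing results fail. One reason is plain: all of these logics lie inside the finite-variable infinitary logic $\Lw$, which cannot count. The most that one can ask of $\Dr$ is therefore to define every problem in $\mathrm{PTIME}\cap\Lw$. It does not. Lindell~\cite{lindell91} showed that LFP computes on a perfect binary tree only what takes time polynomial in the depth, and this separates LFP from $\mathrm{PTIME}\cap\Lw$~\cite{dlw}; see also~\cite{av}. Feng~\cite{feng} developed the method into tree encodings of arbitrary structures, and proved that $\Dr$ misses PTIME problems that are closed under substructures or under extensions.

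Two other well-known separations also use trees. Dahlhaus~\cite{dahlhaus} and Kolaitis~\cite{kolaitis} separated stratified Datalog from LFP, the latter by game trees. Etessami and Immerman~\cite{ei} showed that transitive closure logic with counting, FO(TC+C), cannot express tree isomorphism, and so does not capture NL.

We ask whether the trees are necessary. A minor-closed class of graphs either contains all forests or has bounded pathwidth~\cite{rs}. We prove that in the second case all three separations disappear. Figure~\ref{fig-summary} shows the resulting dichotomy. Its positive column is the contribution of this paper. Its negative column is known, or follows by a short argument from the cited work.

\begin{figure}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \ bounded pathwidth\ \ & \ all forests\ \ \\ \hline
$\Dr$ captures $\mathrm{PTIME}\cap\Lw$ & yes & no~\cite{lindell91,dlw}\\
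\quad the same for extension-closed problems\ \ & yes & no, after~\cite{feng}\\
stratified Datalog $\equiv\Dr$ & yes & no~\cite{kolaitis}\\
FO(TC) captures $\mathrm{NL}\cap\Lw$ & yes & no~\cite{kolaitis}\\
FO(STC) captures $\mathrm{LOGSPACE}\cap\Lw$ & yes & no~\cite{kolaitis}\\
FO(TC+C) captures NL & yes & no~\cite{ei}\\
FO(STC+C) captures LOGSPACE & yes & no~\cite{ei}
\end{tabular}
\caption{\label{fig-summary}The two kinds of minor-closed classes. The structures are unordered and of arbitrary relational vocabulary, and their Gaifman graphs belong to the class. ``+C'' denotes counting.}
\end{figure}

The positive entries come from one construction (Theorem~\ref{thm-copy}). For all $p$ and $k$, FO(STC) defines in every structure of pathwidth at most $p$ an ordered copy of a substructure that satisfies the same $k$-variable sentences. With counting, the substructure is the whole structure. The difficulty is that a transitive closure can follow a sequence of separators but cannot carry out a recursion along a tree, and that no path decomposition is given. We show that $O(p^2)$ nested steps suffice to take a connected graph of pathwidth $p$ apart. Each step removes either a small set or a sequence of minimum separators that is determined by a few vertices. We then encode the parts by words, and use the words to break the symmetries of the separators.

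Earlier capturing results for such classes use stronger forms of recursion. Fixpoint logic with counting captures PTIME on classes of bounded treewidth~\cite{gm} and on all proper minor-closed classes~\cite{grohe}. A logic with counting and a limited recursion operator captures LOGSPACE on trees~\cite{lrec}. Graphs of bounded treewidth can be canonized in logarithmic space~\cite{es}, but a machine has the order of its input at hand. Decompositions of bounded depth for bounded pathwidth were obtained from Simon's factorization theorem by Boja\'nczyk and Pilipczuk~\cite{bp}, for monadic second-order logic, where sets can be guessed. Boja\'nczyk~\cite{boj} studied first-order logic with connectivity on the same graphs. Our decomposition has an elementary proof and needs only elements as parameters. Sorting the codes of sibling parts is the usual method of tree canonization~\cite{lindell92}, and capturing a finite-variable fragment of a complexity class through ordered representatives is the approach of Otto~\cite{otto}.

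Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-main} gives the decomposition, the construction of the ordered copy, and the dichotomy. Section~\ref{sec-concl} concludes.

\section{Preliminaries}\label{sec-pre}
Structures are finite, nonempty and relational, and $\A[X]$ is the substructure of $\A$ induced by $X$. An ordered structure with $n$ elements is encoded by the word $1^n0$ followed by the tables of its relations. The \emph{Gaifman graph} of $\A$ joins two distinct elements if they occur together in a tuple of some relation.

In a graph $G$, a \emph{connected set} is a nonempty set of vertices that induces a connected subgraph, and $N(C)$ is the set of vertices outside $C$ with a neighbour in $C$. An \emph{$S$--$T$ path} meets $S$ exactly in its first vertex and $T$ exactly in its last; it may be a single vertex. An \emph{$S$--$T$ separator} is a set of vertices that meets every $S$--$T$ path. By Menger's theorem, the least size of a separator is the largest number of disjoint $S$--$T$ paths.

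A \emph{path decomposition} of $G$ is a sequence $B_1,\dots,B_n$ of vertex sets, called bags, such that every edge lies in some bag and the bags containing a given vertex form a nonempty interval. The graph has \emph{pathwidth} at most $p$ if this is possible with bags of size at most $p+1$. The pathwidth of a structure is that of its Gaifman graph.

\begin{proposition}\label{prop-forest}\cite{rs}
A minor-closed class of graphs that has unbounded pathwidth contains all forests.
\end{proposition}

We follow~\cite{ef} for the logics. A Datalog rule may contain negated extensional atoms. A \emph{stratified} program is a sequence of Datalog programs, each of which treats the relations computed by the earlier ones as extensional. A $\Dr$ program is a Datalog program whose rule bodies may also contain formulas $\forall\bar y\,R\bar y\bar z$ with $R$ intensional. FO(TC) extends first-order logic by reachability in definable directed graphs on tuples, and FO(STC) by reachability in definable undirected graphs. PFP is partial fixpoint logic. The logics FO(TC+C) and FO(STC+C) have a second, ordered sort $\{0,\dots,|A|\}$, and can count the elements that satisfy a formula~\cite{ei}. The logic $L^k_{\infty\omega}$ has $k$ variables and arbitrary conjunctions and disjunctions, and $\Lw$ is the union of these logics. In expressive power~\cite{ef,feng},
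\[
\mathrm{FO(STC)}\leq\mathrm{FO(TC)}\leq\text{stratified Datalog}\leq\Dr\equiv\mathrm{LFP}\leq\mathrm{PFP}\leq\Lw .
\]

Let $\CC$ be a class of graphs. A \emph{$\CC$-structure} is a structure, of any vocabulary, whose Gaifman graph is in $\CC$. A \emph{problem on $\CC$} is an isomorphism-closed class of $\CC$-structures of one vocabulary. A sentence that defines it, or an algorithm that decides it, has to be correct only on $\CC$-structures. For a complexity class $\mathcal K$, we write $\mathcal K\cap\Lw$ for the problems in $\mathcal K$ that are definable in $\Lw$. A logic \emph{captures} a family of problems on $\CC$ if it defines exactly these problems.

\begin{proposition}\label{prop-ordered}\cite{ef,imm87,reingold}
On ordered structures, $\mathrm{FO(STC)}$ captures $\mathrm{LOGSPACE}$, $\mathrm{FO(TC)}$ captures $\mathrm{NL}$, stratified $\mathrm{Datalog}$ and $\mathrm{LFP}$ capture $\mathrm{PTIME}$, and $\mathrm{PFP}$ captures $\mathrm{PSPACE}$. The upper bounds hold on all structures, and the first two also hold with counting.
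\end{proposition}

For finite $k\geq1$ we write $(\A,\bar a)\equiv_k(\mathbf B,\bar b)$ if the two structures, with $\bar a$ and $\bar b$ as constants, satisfy the same sentences of $L^k_{\infty\omega}$. This holds iff Duplicator wins the $k$-pebble game on them~\cite{ef}. We let $\equiv_\infty$ be isomorphism. If $\mathbf M$ and $\A$ induce the same structure on a tuple $\bar b$, then to \emph{glue} $\A$ to $\mathbf M$ along $\bar b$ is to form their union, after making them disjoint outside $\bar b$. We need two standard facts.

\begin{lemma}\label{lem-glue}
Regard all elements of $\mathbf M$ as constants.
\begin{description}
\item[(i)] If $(\A_1,\bar b)\equiv_k(\A_2,\bar b)$, then gluing $\A_1$ or $\A_2$ to $\mathbf M$ along $\bar b$ gives $\equiv_k$-equivalent structures.
\item[(ii)] For finite $m\geq k$, gluing $m$ copies or $k$ copies of $\A$ to $\mathbf M$ along $\bar b$ gives $\equiv_k$-equivalent structures.
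\end{description}
\end{lemma}
\begin{proof}
For $k=\infty$, (i) is clear. For finite $k$, Duplicator answers an element of $\mathbf M$ by itself. In (i) she answers all other moves by the given strategy. In (ii) she keeps a bijection between the copies that carry pebbles, and answers by the same element in the matching copy. When a pebble is lifted, at most $k-1$ copies remain occupied, so a free copy is available. \qed
\end{proof}

\section{$\Dr$ on minor-closed classes}\label{sec-main}
Fix $p\geq0$, and put
\[
q=p+1,\qquad h=(8q+3)q .
\]

\subsection{Chains of separators}\label{sec-chain}

\begin{definition}
Let $C$ be a connected set in a graph $G$. Let $X_1,\dots,X_m$, where $m\geq1$, be disjoint nonempty subsets of $C$, and put $X_{m+1}=\emptyset$. The components of $G[C\setminus\bigcup_jX_j]$ are the \emph{cells} of the sequence. The sequence is a \emph{chain} in $C$ if
\begin{description}
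\item[(1)] no edge joins $X_i$ and $X_j$ when $|i-j|\geq2$, and
\item[(2)] no cell has neighbours in both $X_i$ and $X_j$ when $|i-j|\geq2$.
\end{description}
A cell $D$ \emph{belongs to} the least $j$ for which $N(D)$ meets $X_j$.
\end{definition}

Since $C$ is connected, every cell $D$ belongs to some $j$, and then
\[
N(D)\subseteq N(C)\cup X_j\cup X_{j+1}.
\]

A single nonempty subset of $C$ is a chain. We obtain long chains from minimum separators. Let $S,T\subseteq N(C)$ be nonempty, let $H=G[C\cup S\cup T]$, and let $\lambda$ be the least size of an $S$--$T$ separator in $H$. As $H$ is connected, $1\leq\lambda\leq|S|$. Let $\mathcal X$ be the family of the $S$--$T$ separators of size $\lambda$ that are contained in $C$. For $X\in\mathcal X$, let $L(X)$ be the set of vertices reachable from $S$ in $H-X$. For $X,Y\in\mathcal X$, write $X\leq Y$ if $Y\cap L(X)=\emptyset$, and $X\ll Y$ if in addition $X\cap Y=\emptyset$. The next lemma rests on the well-known lattice structure of separators~\cite{escalante}.

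\begin{lemma}\label{lem-chain}
Suppose that $\mathcal X\neq\emptyset$. Then $\leq$ is a partial order on $\mathcal X$ with a least element $X_1$. For $X\in\mathcal X$, the family $\{Y\in\mathcal X\mid X\ll Y\}$ is empty or has a least element $\mathrm{next}(X)$. The sequence given by $X_{j+1}=\mathrm{next}(X_j)$, continued as long as possible, is a chain in $C$, and every member of $\mathcal X$ meets one of its sets.
\end{lemma}
\begin{proof}
Take disjoint $S$--$T$ paths $P_1,\dots,P_\lambda$ in $H$. Every $X\in\mathcal X$ consists of one vertex $x_a$ from each $P_a$. The vertices of $P_a$ before $x_a$ are in $L(X)$. Those after $x_a$ are not, because they reach $T$ in $H-X$. Hence $X\leq Y$ iff $x_a$ precedes or equals $y_a$ on every $P_a$, and $X\ll Y$ iff $x_a$ strictly precedes $y_a$ on every $P_a$.

Given $X,Y\in\mathcal X$, let $Z$ consist of the earlier of $x_a$ and $y_a$ for each $a$. Consider any $S$--$T$ path and its first vertex in $X\cup Y$, say $x_a$. This vertex is in $L(Y)\cup Y$, so it precedes or equals $y_a$, and it lies in $Z$. Thus $Z\in\mathcal X$. Both families in the statement are closed under this operation, so the least elements exist.

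If $i<j<i'$, then $X_i\subseteq L(X_j)$, while $X_{i'}$ is disjoint from $L(X_j)\cup X_j$. So no path in $H-X_j$ joins $X_i$ to $X_{i'}$, which gives (1) and (2).

Finally, suppose that $Y\in\mathcal X$ is disjoint from all $X_j$. Then $X_1\ll Y$. If $X_j\ll Y$, then $\mathrm{next}(X_j)$ exists and $\mathrm{next}(X_j)\leq Y$, so $X_{j+1}\ll Y$. The sequence would never end, which is impossible. \qed
\end{proof}

We call this sequence the \emph{separator chain} of $(C,S,T)$.

\begin{definition}
A chain in $C$ is \emph{canonical} if it consists of one set of size at most $h$, or if it is the separator chain of some $(C,S,T)$ with $|S|,|T|\leq q$. No connected set has \emph{height} at most $0$. A connected set has height at most $d+1$ if it has a canonical chain all of whose cells have height at most $d$.
\end{definition}

Height is defined without reference to a path decomposition. The decomposition is used only in the following proof, to show that good choices exist.

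\begin{proposition}\label{prop-height}
In a graph of pathwidth at most $p$, every connected set has height at most $2q(q+1)$.
\end{proposition}
\begin{proof}
Fix a path decomposition $B_1,\dots,B_n$ with bags of size at most $q$. For a set $V$ of vertices, let $\spn(V)=\{i\mid B_i\cap V\neq\emptyset\}$. The span of a connected set is an interval.

Call a triple $(C,S,T)$ \emph{admissible} if
\begin{itemize}
\item $C$ is connected;
\item $S$ and $T$ are subsets of $N(C)$ of size at most $q$, both empty or both nonempty;
\item every vertex of $S$ lies in some $B_i$ with $i\leq\min\spn(C)$, and every vertex of $T$ lies in some $B_i$ with $i\geq\max\spn(C)$.
\end{itemize}
For such a triple, let $W=C\cup S\cup T$ and $H=G[W]$. Let $\lambda$ be the least size of an $S$--$T$ separator in $H$, so that $\lambda=0$ iff $S=T=\emptyset$. Define the \emph{width} $w$ and the \emph{rank} $\rho$ by
\[
w=\max_{i\in\spn(C)}|B_i\cap W|,\qquad \rho=(q+1)w-\lambda .
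\]
Since $1\leq w\leq q$ and $0\leq\lambda\leq q$, we have $1\leq\rho\leq q(q+1)$. The rank decreases if $w$ decreases, and also if $\lambda$ increases while $w$ does not increase. We show by induction on $\rho$ that $C$ has height at most $2\rho$. The proposition follows, because $(C,\emptyset,\emptyset)$ is always admissible.

If $\lambda>0$ and $\mathcal X\neq\emptyset$, let $D$ be any cell of the separator chain of $(C,S,T)$. Otherwise let $D=C$. It suffices to show that $D$ has height at most $2\rho-1$. In either case $|N(D)\cap W|\leq4q$, and by Lemma~\ref{lem-chain},
\begin{equation}\label{eq-nosep}
\text{if $\lambda>0$, then every $S$--$T$ separator of $H$ inside $D$ has size greater than $\lambda$.}
\end{equation}

Since $H$ is connected, every component of $H-D$ contains a vertex of $N(D)$. So $J=\spn(W\setminus D)$ is a union of at most $4q$ intervals. Hence $\spn(D)\setminus J$ consists of at most $4q+1$ maximal intervals, which we call \emph{gaps}. If $i$ is in a gap, then $B_i\cap W\subseteq D$. Let $Z$ consist of $\min\spn(D)$ and the endpoints of the gaps, and put
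\[
X=D\cap\bigcup_{i\in Z}B_i .
\]
Then $1\leq|X|\leq h$, so $X$ is a canonical chain in $D$. Let $C'$ be one of its cells. We find an admissible triple $(C',S',T')$ of rank less than $\rho$. By induction $C'$ then has height at most $2\rho-2$, as required. (For $\rho=1$ this shows that there is no cell.)

\medskip\noindent\textbf{Case 1:} $\spn(C')\subseteq J$. Every bag that meets $C'$ also contains a vertex of $W\setminus C'$. So $(C',\emptyset,\emptyset)$ has width less than $w$.

\medskip\noindent\textbf{Case 2:} $\spn(C')$ meets a gap $[l,r]$. This span is an interval that avoids $Z$, so it lies strictly between $l$ and $r$. Put $U_l=B_l\cap W$ and $U_r=B_r\cap W$. These are nonempty subsets of $X$.

Consider a $U_l$--$U_r$ path in $H$ that has inner vertices. They form a connected set whose span avoids $l$ and $r$. The first vertex of the path is in $B_l\setminus B_r$, so its neighbour on the path lies in a bag before $B_r$. Likewise the neighbour of the last vertex lies in a bag after $B_l$. Hence the span of the inner vertices lies strictly between $l$ and $r$. It follows that
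\begin{equation}\label{eq-paths}
\text{every $U_l$--$U_r$ path in $H$ lies in $D$, and its inner vertices avoid $X$.}
\end{equation}

Let $Y$ be a minimum $U_l$--$U_r$ separator in $H$. We claim that $|Y|>\lambda$. For $\lambda=0$ this holds because $H$ is connected. Let $\lambda>0$. By admissibility, the span of any $S$--$T$ path in $H$ contains $l$ and $r$, so the path contains a $U_l$--$U_r$ path. Thus $Y$ is an $S$--$T$ separator. By minimality, every vertex of $Y$ lies on a $U_l$--$U_r$ path, so $Y\subseteq D$ by~(\ref{eq-paths}). The claim now follows from~(\ref{eq-nosep}).

By Menger's theorem, $H$ has $\lambda+1$ disjoint $U_l$--$U_r$ paths. If one of them avoids $C'$, it puts a vertex of $W\setminus C'$ into each of $B_l,\dots,B_r$, and $(C',\emptyset,\emptyset)$ has width less than $w$. Otherwise all of them meet $C'$, and by~(\ref{eq-paths}) their inner vertices lie in $C'$. Let $S'\subseteq B_l$ be the set of their first vertices and $T'\subseteq B_r$ the set of their last vertices. The triple $(C',S',T')$ is admissible. Its width is at most $w$, since $C'\subseteq C$ and $S'\cup T'\subseteq W$. Its least separator has size $\lambda+1$. \qed
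\end{proof}

\subsection{Definable words}\label{sec-words}
Fix a vocabulary and $k\in\{1,2,\dots,\infty\}$. In this subsection and the next, \emph{definable} means definable in FO(STC) if $k$ is finite, and in FO(STC+C) if $k=\infty$. All definitions may have parameters and are uniform in the structure. We assume that structures have at least two elements, so that a tuple can carry a bounded amount of extra information in its equality pattern.

A set of boundedly many elements, or of boundedly many tuples, is represented by any tuple that lists it, with repetitions allowed. We call such sets \emph{small objects}. It is first-order definable whether two tuples represent the same small object. The next lemma is the standard simulation of deterministic by symmetric transitive closure~\cite{imm87}.

\begin{lemma}\label{lem-iterate}
Let $f$ be a definable partial function on small objects that has no cycles. Then the relation ``$z'=f^i(z)$ for some $i\geq0$'' is definable.
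\end{lemma}
\begin{proof}
Delete the edge that leaves $z'$ from the graph of $f$. The result is a forest with edges directed towards the roots, and $z'$ is a root. So the relation holds iff $z$ and $z'$ are connected when directions are ignored. On tuples, we also join any two that represent the same object. \qed
\end{proof}

\begin{definition}
A \emph{word term} $t(\bar x)$ consists of formulas that define, in every structure and for every value of $\bar x$, a set of tuples of a fixed length, a total preorder on this set, and a letter from a fixed finite alphabet for each class of the preorder. Its \emph{value} is the word obtained by reading the letters of the classes in order. If $k=\infty$, the tuples may contain numbers.
\end{definition}

We compare words first by length and then lexicographically.

\begin{lemma}\label{lem-words}
\begin{description}
\item[(a)] Word terms are closed under definition by cases and under logspace computable functions of several arguments. Every logspace decidable relation between the values of word terms is definable.
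\item[(b)] Let a total preorder be defined on a set of tuples $\bar y$, and let $t(\bar y)$ be constant on its classes. Then the concatenation of the values, one for each class and in order, is a word term. So is the least value of any word term on a nonempty definable set.
\item[(c)] Let an equivalence relation be defined on a set of elements $y$, and let $t(y)$ be constant on its classes. List the values in increasing order, writing a value $\min(k,m)$ times if $m$ classes have it. This list is a word term.
\end{description}
\end{lemma}
\begin{proof}
(a) Constant words, definitions by cases, and concatenations of a fixed number of terms are obtained by marking tuples with equality patterns. So we may assume a single argument, of length at least two. A logspace function has output of polynomial length, and we index the output positions by tuples of input positions. Whether such a position exists, and which letter it carries, is decidable in logspace. By Proposition~\ref{prop-ordered} it is definable in FO(STC) on the input word. We substitute the formulas of the given term into these definitions, replacing equality by the equivalence of its preorder and adding this equivalence to the edges in every closure. Relations are handled in the same way.

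(b) The positions are the pairs $(\bar y,\bar z)$ in which $\bar z$ is a position of $t(\bar y)$. Compare $(\bar y,\bar z)$ and $(\bar y',\bar z')$ first by $\bar y$ and $\bar y'$. If these are equivalent, compare the lengths of the prefix of $t(\bar y)$ up to $\bar z$ and the prefix of $t(\bar y')$ up to $\bar z'$. The prefixes are word terms, so the comparison is definable by~(a). For the least value, use the tuples that attain it as a single class.

(c) Preorder the elements by their values. By (a) and (b), it suffices to have a word term for $1^{\min(k,m)}$, where $m$ is the number of classes with value $t(y)$. For finite $k$ this is a definition by cases. For $k=\infty$ we count classes as in~\cite{laubner}. Let $n_s$ be the number of elements with value $t(y)$ whose class has size $s$. The word $1^{n_1}01^{n_2}0\cdots1^{n_{|A|}}0$ is a word term, and $m=\sum_s n_s/s$ is computable from it in logspace. \qed
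\end{proof}

We call the word in (c) the \emph{$k$-list} of the values.

\subsection{Codes and ordered copies}\label{sec-codes}

\begin{definition}
Codes and blocks are defined by simultaneous induction. A \emph{block} of arity $r$ is a word
\[
[\,a,\,e,\,\Delta,\,c_1\cdots c_s\,]
\]
where $0\leq a,e\leq h$, $\Delta$ is the atomic diagram of a tuple of $r+a+e$ distinct elements, and $c_1,\dots,c_s$ $(s\geq0)$ are codes of arity $r+a+e$. A \emph{code} of arity $r$ is a word $(\gamma_1\cdots\gamma_m)$ made of $m\geq1$ blocks of arity $r$ whose numbers satisfy $e_j=a_{j+1}$ for $j<m$, and $e_m=0$.
\end{definition}

A code of arity $r$ \emph{describes} a structure with a distinguished $r$-tuple $\bar b$. Take $\bar b$ and, for each $j\leq m$, a tuple $\bar x_j$ of $a_j$ new elements, and let $\bar x_{m+1}$ be empty. For each $j$, add the atoms that the diagram in $\gamma_j$ asserts of $\bar b\bar x_j\bar x_{j+1}$. Then attach along this tuple the structures described by the codes listed in $\gamma_j$.

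We use only codes of bounded arity and bounded nesting depth. They are words over a finite alphabet, and an ordered copy of the described structure is computable from the code in logspace. Indeed, the new elements are the pairs consisting of an occurrence of a block and an index $i\leq a$, ordered by position. The tuple to which a diagram refers is found from its block, the boundedly many enclosing blocks, and the right neighbours of these blocks.

Let $\A$ be a structure with Gaifman graph $G$. For a tuple $\bar b$ of distinct elements and an element $v$ outside $\bar b$, let $C(\bar b,v)$ be the component of $G-\bar b$ that contains $v$. It is definable from $\bar b$ and $v$.

\begin{proposition}\label{prop-code}
For all $d$ and $r$ there is a word term $c_d(\bar b,v)$, with $|\bar b|=r$, whose value depends on $v$ only through $C=C(\bar b,v)$ and has the following properties.
\begin{description}
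\item[(i)] If $C$ does not have height at most $d$, the value is the letter $\bot$.
\item[(ii)] Otherwise the value is a code of nesting depth at most $d$. It describes, up to isomorphism, $(\A[\bar b\cup C^\flat],\bar b)$ for a set $C^\flat\subseteq C$ such that
\[
(\A[\bar b\cup C^\flat],\bar b)\equiv_k(\A[\bar b\cup C],\bar b).
\]
\end{description}
\end{proposition}
\begin{proof}
We use induction on $d$, for all $r$ at once. Put $c_0=\bot$, and let $d\geq1$.

\medskip\noindent\textbf{The chains.} A canonical chain in $C$ is named by a tuple of bounded length, which lists either its only set or the sets $S$ and $T$. In the second case, $\lambda$, $\mathcal X$, the relations $\leq$ and $\ll$, the set $X_1$ and the function $\mathrm{next}$ are definable, since they involve only connectivity and quantification over sets of at most $q$ elements. By Lemma~\ref{lem-iterate}, the members of the chain and their order are definable. So are its cells, and the member to which each cell belongs.

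Let $\bar x$ and $\bar y$ be orderings of $X_j$ and $X_{j+1}$. A cell $D$ that belongs to $j$ is a component of $G-\bar b\bar x\bar y$. Its \emph{code with respect to $\bar x,\bar y$} is $c_{d-1}(\bar b\bar x\bar y,u)$, for any $u\in D$. Call the chain \emph{good} if none of these values is $\bot$. This condition is definable. By induction it says that all cells have height at most $d-1$. If there is no good canonical chain, let $c_d(\bar b,v)=\bot$. This gives~(i).

\medskip\noindent\textbf{The code of a good chain.} Let $\beta_j(\bar x,\bar y)$ be the block that consists of $|\bar x|$, $|\bar y|$, the atomic diagram of $\bar b\bar x\bar y$, and the $k$-list of the codes, with respect to $\bar x,\bar y$, of the cells that belong to $j$. By Lemma~\ref{lem-words} it is given by a word term. The index $j$ is determined by $\bar x$.

We cannot select one ordering of each $X_j$, so we keep all the best ones. Let $O_1$ be the set of all orderings of $X_1$, and for $j=1,\dots,m$ put
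\begin{align*}
\gamma_j&=\min\{\beta_j(\bar x,\bar y)\mid \bar x\in O_j,\ \bar y\text{ an ordering of }X_{j+1}\},\\
O_{j+1}&=\{\bar y\mid \beta_j(\bar x,\bar y)=\gamma_j\text{ for some }\bar x\in O_j\}.
\end{align*}
Each $O_j$ is nonempty and has at most $h!$ members, so it is a small object. The two equations make sense for any nonempty set of orderings of a member of the chain, and thus give a definable partial function on such sets. It has no cycles, since it moves forward along the chain. By Lemma~\ref{lem-iterate}, the sequence $O_1,\dots,O_m$ is definable. By Lemma~\ref{lem-words}(b), the code $(\gamma_1\cdots\gamma_m)$ is a word term in $\bar b$, $v$ and the name of the chain. Let $c_d(\bar b,v)$ be its least value over all names of good canonical chains.

\medskip\noindent\textbf{Correctness.} Fix a chain that attains the least value. Start with the empty tuple $\bar x_{m+1}\in O_{m+1}$. Going backwards, choose $\bar x_j\in O_j$ with $\beta_j(\bar x_j,\bar x_{j+1})=\gamma_j$. This is possible by the definition of $O_{j+1}$.

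Every tuple of a relation forms a clique in $G$. Hence a tuple of a relation of $\A[\bar b\cup C]$ either lies within some $\bar b\bar x_j\bar x_{j+1}$, or meets exactly one cell $D$ and lies within $D\cup\bar b\bar x_j\bar x_{j+1}$, where $D$ belongs to $j$. So $\A[\bar b\cup C]$ is obtained from the diagrams in $\gamma_1,\dots,\gamma_m$ by gluing on the cells.

Replace the cells $D$, one at a time, by the subsets $D^\flat$ that the induction hypothesis gives for the tuples $\bar b\bar x_j\bar x_{j+1}$. By Lemma~\ref{lem-glue}(i), this preserves the $\equiv_k$-class over $\bar b$. Cells that belong to the same $j$ and have the same code have now become isomorphic over $\bar b\bar x_j\bar x_{j+1}$. If there are more than $k$ of them, delete all but $k$. By Lemma~\ref{lem-glue}(ii), the $\equiv_k$-class is again preserved. Let $C^\flat$ be what remains of $C$. Then $(\gamma_1\cdots\gamma_m)$ describes $(\A[\bar b\cup C^\flat],\bar b)$. \qed
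\end{proof}

\begin{theorem}\label{thm-copy}
Fix a vocabulary and $p\geq0$. Let $\A$ range over the structures of pathwidth at most $p$ with at least two elements.
\begin{description}
\item[(i)] For every finite $k$ there is a word term of $\mathrm{FO(STC)}$, without parameters, whose value in $\A$ encodes an ordered copy of a substructure $\A^\flat$ with $\A^\flat\equiv_k\A$.
\item[(ii)] There is a word term of $\mathrm{FO(STC{+}C)}$, without parameters, whose value in $\A$ encodes an ordered copy of $\A$.
\end{description}
\end{theorem}
\begin{proof}
For (ii) take $k=\infty$. Let $d=2q(q+1)$. By Propositions~\ref{prop-height} and~\ref{prop-code}, the term $c_d$ with empty $\bar b$ assigns a code to each component of $G$. Form the code of arity $0$ that has one block, with $a=e=0$, containing the $k$-list of these codes. By Lemma~\ref{lem-glue}, as in the last proof, it describes a substructure $\A^\flat\equiv_k\A$. Decoding is a logspace function, so Lemma~\ref{lem-words}(a) gives the required term. \qed
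\end{proof}

\begin{remark}
Part (i) explains why tree encodings have no counterpart of bounded pathwidth. The preorder of the term is definable in $L^{k'}_{\infty\omega}$ for some $k'$, so the length of the value is at most the number of $L^{k'}_{\infty\omega}$-types of $k'$-tuples in $\A$. Thus $\A$ has a $\equiv_k$-equivalent substructure with no more elements than $\A$ has such types. In contrast, a perfect binary tree is determined by its three-variable theory, and its number of types is only polynomial in its depth~\cite{lindell91}.
\end{remark}

\subsection{Definability results}\label{sec-def}

\begin{theorem}\label{thm-capture}
Let $\CC$ be a class of graphs of bounded pathwidth that is closed under subgraphs. On $\CC$,
\begin{description}
\item[(i)] $\mathrm{FO(STC)}$ captures $\mathrm{LOGSPACE}\cap\Lw$, and $\mathrm{FO(TC)}$ captures $\mathrm{NL}\cap\Lw$;
\item[(ii)] stratified $\mathrm{Datalog}$ and $\Dr$ both capture $\mathrm{PTIME}\cap\Lw$;
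\item[(iii)] $\mathrm{PFP}$ captures $\mathrm{PSPACE}\cap\Lw$;
\item[(iv)] $\mathrm{FO(STC{+}C)}$ captures $\mathrm{LOGSPACE}$, and $\mathrm{FO(TC{+}C)}$ captures $\mathrm{NL}$.
\end{description}
\end{theorem}
\begin{proof}
The upper bounds were recalled in Section~\ref{sec-pre}. Conversely, let $\mathcal Q$ be a problem on $\CC$ in one of the stated families. Let $M$ be a language in the complexity class that decides $\mathcal Q$ on encodings of $\CC$-structures. In (i)--(iii), choose $k$ so that $\mathcal Q$ is definable in $L^k_{\infty\omega}$. In (iv), put $k=\infty$ and $\A^\flat=\A$. Let $t$ be the term of Theorem~\ref{thm-copy}.

If $\A$ is a $\CC$-structure with at least two elements, then $\A^\flat$ is also a $\CC$-structure, and
\[
\A\in\mathcal Q\iff\A^\flat\in\mathcal Q\iff\text{the value of $t$ in $\A$ is in $M$}.
\]
By Proposition~\ref{prop-ordered}, the logic in question defines $M$ on words. Substitute the formulas of $t$ into this definition, with the equivalence of its preorder in place of equality. The result is in the same logic, since that logic can express the formulas of $t$. For stratified Datalog, these formulas are computed in additional lower strata. The claim for $\Dr$ follows from that for stratified Datalog. The finitely many one-element structures are handled by a first-order sentence. \qed
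\end{proof}

\subsection{Nondefinability results and the dichotomy}\label{sec-nondef}
For a nonempty word $x\in\{0,1\}^*$, let $\mathbf T_x$ be the perfect binary tree with $|x|$ levels. Its relation $E$ leads from parents to children. One unary relation holds on the $i$-th level iff $x_i=1$, and two more mark the root and the leaves. We use three known results.

\begin{proposition}\label{prop-known}
\begin{description}
\item[(i)] \cite{lindell91,feng} For every $\Dr$ sentence $\varphi$, the language $\{x\mid\mathbf T_x\models\varphi\}$ is in $\mathrm{PTIME}$.
\item[(ii)] \cite{kolaitis} The $\mathrm{LFP}$-definable problem of whether the first player wins on a finite game tree with coloured leaves is not definable in stratified $\mathrm{Datalog}$ on such trees.
\item[(iii)] \cite{ei,lindell92} Whether two disjoint trees are isomorphic is decidable in $\mathrm{LOGSPACE}$, but not definable in $\mathrm{FO(TC{+}C)}$.
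\end{description}
\end{proposition}

The next statement is a variant of the main result of~\cite{feng}. We include the proof because we need the bound on the number of variables.

\begin{proposition}\label{prop-ext}
There is an extension-closed problem in $\mathrm{PTIME}$, definable in $L^3_{\infty\omega}$, that no $\Dr$ sentence defines on the trees $\mathbf T_x$.
\end{proposition}
\begin{proof}
By the time hierarchy theorem there is a language $M$ of nonempty words that is decidable in time $2^{O(n)}$ but is not in PTIME. Call a structure a directed forest if $E$ has no directed cycle and no element has two $E$-predecessors. Let $\mathcal Q$ consist of the structures that are not directed forests or that contain a copy of $\mathbf T_x$ for some $x\in M$. It is closed under extensions.

In a directed forest, an element can be the image of a node on level $i$ of $\mathbf T_x$, together with the subtree below that node, iff it has the right marks and, unless $i$ is the last level, two distinct children that can be such images for level $i+1$. This recursion gives a three-variable sentence saying that $\mathbf T_x$ is contained in the forest, and a polynomial-time test for it. Being a directed forest is also definable in $L^3_{\infty\omega}$, and hence so is $\mathcal Q$. In a structure with $n$ elements only words with $|x|\leq\log_2(n+1)$ matter, so $\mathcal Q$ is in PTIME.

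Because the root and the leaves are marked, $\mathbf T_x\in\mathcal Q$ iff $x\in M$. Now apply Proposition~\ref{prop-known}(i). \qed
\end{proof}

\begin{theorem}\label{thm-main}
For a minor-closed class $\CC$ of graphs, the following are equivalent.
\begin{description}
\item[(1)] $\CC$ has bounded pathwidth.
\item[(2)] $\Dr$ captures $\mathrm{PTIME}\cap\Lw$ on $\CC$.
\item[(3)] $\Dr$ defines every problem on $\CC$ in $\mathrm{PTIME}\cap\Lw$ that is closed under extensions among $\CC$-structures.
\item[(4)] Stratified $\mathrm{Datalog}$ and $\Dr$ define the same problems on $\CC$.
\item[(5)] $\mathrm{FO(TC)}$ captures $\mathrm{NL}\cap\Lw$ on $\CC$.
\item[(6)] $\mathrm{FO(STC)}$ captures $\mathrm{LOGSPACE}\cap\Lw$ on $\CC$.
\item[(7)] $\mathrm{FO(TC{+}C)}$ captures $\mathrm{NL}$ on $\CC$.
\item[(8)] $\mathrm{FO(STC{+}C)}$ captures $\mathrm{LOGSPACE}$ on $\CC$.
\end{description}
\end{theorem}
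\begin{proof}
By Theorem~\ref{thm-capture}, (1) implies all the other statements. Suppose that (1) fails. By Proposition~\ref{prop-forest}, $\CC$ contains all forests. Then (2) and (3) fail by Proposition~\ref{prop-ext}, and (4) fails by Proposition~\ref{prop-known}(ii). The game problem is in $\Lw$, and it is decided in logspace by a depth-first traversal of the tree. Since FO(STC) and FO(TC) are contained in stratified Datalog, (5) and (6) fail. Finally, (7) and (8) fail by Proposition~\ref{prop-known}(iii). \qed
\end{proof}

So on bounded pathwidth, separating transitive closure from revised Datalog is exactly as hard as it is on ordered structures.

\begin{corollary}
Let $\CC$ be a minor-closed class that contains all paths. Then $\mathrm{FO(TC)}$ and $\Dr$ define the same problems on $\CC$ iff $\CC$ has bounded pathwidth and $\mathrm{NL}=\mathrm{PTIME}$.
\end{corollary}
\begin{proof}
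The two conditions are sufficient by Theorem~\ref{thm-capture}. Conversely, if the logics agree, then statement (4) of Theorem~\ref{thm-main} holds, so $\CC$ has bounded pathwidth. Words, given as labelled directed paths, are $\CC$-structures with an order definable in FO(TC). Hence $\mathrm{NL}=\mathrm{PTIME}$ by Proposition~\ref{prop-ordered}. \qed
\end{proof}

\section{Conclusion}\label{sec-concl}
Tree encodings show that revised Datalog misses polynomial-time problems for a reason other than its limited number of variables. We have shown that on a minor-closed class this happens exactly when the class contains all trees. The same boundary decides whether universal quantification inside recursion is stronger than stratified negation, and whether transitive closure with counting captures NL. Below the boundary, nested chains of minimum separators let FO(STC) define an ordered substitute for the input, and the classical capturing theorems apply to it.

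The positive results need only bounded pathwidth and closure under subgraphs. The converse uses closure under minors, and we do not have a classification of all substructure-closed classes. A first step would be to decide whether Theorem~\ref{thm-copy} extends to graphs of bounded linear clique-width, where small separators are replaced by cuts of small rank.

\end{document}
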